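# THE DETECTION BOUNDARY FOR NON-SINUSOIDAL OSCILLATIONS WITH A WANDERING PHASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real oscillations are not sinusoidal, their amplitude and frequency drift, their cycles jitter, and they are recorded in nonstationary noise. We determine, with the exact constant, when an oscillation with all these features can be detected. The boundary is given by the information rate of a filter that tracks the phase. One test attains it without knowing the frequency, the wave shape, the jitter or the noise spectrum. We evaluate the rate up to absolute constants for every wave shape, and in closed form for narrow pulse trains. As a consequence, rules that score the harmonics separately can lose an unbounded factor in the error exponent.

## 1. Introduction

The first question asked of a gait, cardiac or respiratory recording is whether it contains an oscillation at all. For a stable sinusoid, one looks for a line in the spectrum, for instance with Thomson's F-test [Tho82]. A physiological oscillation differs from this picture in two ways. Its wave shape [Wu13] divides the energy among several harmonics, and its irregular timing smears each harmonic over a band. The spectrum may then have no significant peak even though the oscillation is present throughout the record.

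Liu and Wu [LW] addressed the first difficulty by adding Thomson's statistics over the harmonics of each candidate frequency. Their stated goal is to treat a non-sinusoidal shape, changing amplitude and frequency, and nonstationary noise together. Their theory assumes constant amplitude and frequency and stationary noise, and it concerns signals of fixed strength. This leaves open how weak a realistic oscillation can be and still be detected, and whether adding evidence over harmonics is the right way to detect it.

We answer both questions in a model with all of these features. The harmonics have time-varying coefficients, the frequency follows an unknown curve with $q$ parameters, and the phase diffuses. The noise is locally stationary and physically dependent. There are three main results.

First, the detection boundary is $\int_0^1\kappa\,dv=q$. Here $\kappa=\kappa(\rho,\sigma)$ is an information rate determined by the local signal-to-noise ratios $\rho_j$ of the harmonics and the jitter $\sigma$. Above the boundary, one adaptive test succeeds, with no bootstrap and no Gaussian assumption. Below it, every test fails in Gaussian noise.

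Second, for every wave shape, $\kappa$ is within absolute constant factors of the root $\mu$ of

$$\sum_{j,k\ge1}\frac{\rho_j\rho_k}{(\mu+\gamma j^2)(\mu+\gamma(j-k)^2)}=1,\qquad \gamma:=4\pi^2\sigma^2. \tag{1}$$

Third, the problem is exactly solvable for narrow pulse trains, whose harmonics have a common ratio $\bar\rho$. In that limit the rate is

$$\kappa_\infty(\bar\rho,\sigma)=\frac{\bar\rho^{\,2}}{12\sigma^2}-\frac{\bar\rho}{2}\left(1-\frac1{J(\bar\rho/\sigma^2)}\right),\qquad J(\lambda):=\int_0^1e^{\lambda y(1-y)/2}\,dy. \tag{2}$$

Rules that score each harmonic separately have rate at most $C\bar\rho^{3/2}/\sigma$. For spiky signals with small jitter, nearly all the information therefore lies in the fact that the harmonics wander together.

We now review related work. False alarm probabilities of harmonic sums at constant frequency are studied in [Bal09], frequency detection in nonstationary noise in [WZ23], and a sharp boundary for sparse stable sinusoids in [CEL16]. Brownian phase is the standard model of a noisy oscillator [DMR00]. For a single sinusoid with such a phase, [VP91] finds the best quadratic detector under the deflection criterion. Tracking and path-search detectors are developed in [SB90; CCH08], and paths hidden in graphs are studied in [ACHZ08; AL15]. To our knowledge, no sharp boundary was available for a wave shape with a diffusing phase.

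The likelihood ratio of a hidden random walk is the partition function of a *planted directed polymer* [KL24]. Recent physics papers use this connection to study the posterior of a diffusing particle in one [GGLD26] and higher [MN26] dimensions. The first term of (2) agrees with formally differentiating Kardar's moment exponent on the line [Kar87] at order one. On the circle, the free energy under the *null* law is known [BD00; BGK21]. Detection requires the rate under the *alternative*, where the filter has a different stationary law. We find that law for the periodic O'Connell–Yor system [OY01; CGS24] and deduce (2) from it.

Section 2 introduces the model and the statistic. Section 3 states the detection boundary, and Section 4 evaluates it. The proofs are in the appendices.

We write $e(x)=e^{2\pi ix}$ and $T=\log N$, where $N$ is the sample size. The Euclidean and operator norms are both denoted by $\|\cdot\|$. The symbol $\tilde O$ hides a fixed power of $T$, and $c,C$ are positive constants that may change from line to line.

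## 2. Mathematical model and proposed statistic

### 2.1. Mathematical model

We observe $Z_n=F_n+X_n$ for $n=1,\dots,N$. Fix integers $q,L\ge1$ and a band $0<f_a<f_b<1/(2L)$. Let $\Theta$ be the set of polynomials of degree less than $q$ that map $[0,1]$ into $[f_a,f_b]$. It is a convex body in $\mathbb R^q$.

A *template* is a triple $\omega=(\theta,b,x)$, with $\theta\in\Theta$, coefficients $b:[0,1]\to\mathbb C^L$ and a path $x:[0,T]\to\mathbb R$. It defines the vector

$$u_n(\omega)=2\sqrt{\frac TN}\;\mathrm{Re}\sum_{j=1}^Lb_j\Big(\frac nN\Big)\,e\Big(j\psi_\theta(n)+jx\Big(\frac{Tn}N\Big)\Big),\qquad \psi_\theta(n)=N\int_0^{n/N}\theta(v)\,dv.$$

**Assumption 2.1.** *Under the alternative, $F=u(\theta,a,\Phi)$, where $\theta\in\Theta$, the function $a$ is Lipschitz, and $\Phi(t)=\Phi(0)+\sigma B_t$ with $\sigma\ge0$. The standard Brownian motion $B$, the uniform variable $\Phi(0)\in[0,1)$ and the noise are independent.*

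Thus $\theta$ is the frequency curve, and $a$ describes both the amplitude and a time-varying wave shape. Some $a_j$ may vanish, so $L$ is only an upper bound on the harmonic order. The signal of [LW] corresponds to $q=1$, $\sigma=0$ and constant $a$.

The amplitude $\sqrt{\log N/N}$ is the scale at which a stable sinusoid becomes detectable. The total phase variance $\sigma^2\log N$ is the scale at which jitter changes the boundary by a constant factor.

For the noise we use the framework of [Wu05; ZW09]. Let $\varepsilon_i$ be i.i.d., let $\mathcal F_n=(\dots,\varepsilon_{n-1},\varepsilon_n)$, and let $\mathcal F_n^*$ be the same sequence with $\varepsilon_0$ replaced by an independent copy.

**Assumption 2.2.** *We have $X_n=g(n/N,\mathcal F_n)$ with $\mathbb Eg(v,\mathcal F_0)=0$. For some $\chi<1$ and all $v,v'\in[0,1]$ and $k\geq 0$,*

$$\|g(v,\mathcal F_0)\|_{L^4}\le C,\qquad \|g(v,\mathcal F_k)-g(v,\mathcal F_k^*)\|_{L^4}\le C\chi^k,\qquad \|g(v,\mathcal F_0)-g(v',\mathcal F_0)\|_{L^2}\le C|v-v'|.$$

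*With $r(v,k)=\mathbb E[g(v,\mathcal F_0)g(v,\mathcal F_k)]$, the local spectral density $S(v,f)=\sum_kr(v,k)e(-kf)$ is bounded away from zero.*

Let $\Sigma$ be the covariance matrix of $X$. We write $\mathbb P_0$ for the law of $Z$ when $F=0$, and $\mathbb P_\theta$ for its law under Assumption 2.1, with $a$ and $\sigma$ fixed.

### 2.2. Local multitaper estimate

Divide $\{1,\dots,N\}$ into $\lfloor N^{1/4}\rfloor$ consecutive windows whose lengths differ by at most one. In the window containing time $Nv$, place as many disjoint segments $I_1,\dots,I_K$ of length $\ell=\lfloor N^{1/8}\rfloor$ as will fit. Their normalized indicators are orthonormal tapers, and we set

$$\hat S(v,f)=\frac1{K\ell}\sum_{k=1}^K\Big|\sum_{n\in I_k}Z_ne(-fn)\Big|^2.$$

Any estimate with uniform error $o_P(T^{-3})$ could be used instead.

### 2.3. Proposed phase-tracking statistic

Divide $[0,1]$ into $M=\lceil\sqrt T\rceil$ equal *cells*. Let $\Pi$ be the law of a template with the following independent components:

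- $\theta$ is uniform on $\Theta$;
- each $b_j$ is constant on each cell, with independent values uniform on the disc of radius $T$;
- $x=x_0+\sigma'B$, with $x_0$ uniform on $[0,1)$, $\sigma'$ uniform on $[0,T]$, and $B$ a standard Brownian motion.

Define

$$\Lambda_N=\int\exp\Big(\langle u(\omega),Z\rangle-T\sum_{j=1}^L\int_0^1|b_j(v)|^2\,\hat S(v,j\theta(v))\,dv\Big)\,\Pi(d\omega). \tag{3}$$

We reject at level $\alpha$ when $\Lambda_N>1/\alpha$. The average over $x$ is the forward recursion of a hidden Markov model on the circle. All harmonics share the same path $x$.

### 2.4. The information rate

Demodulating the harmonics suggests the following *limit experiment*. Given $\rho\in[0,\infty)^L$, observe

$$dY_j(t)=\sqrt{\rho_j}\,e(j\Phi(t))\,dt+dW_j(t),\qquad j=1,\dots,L, \tag{4}$$

where the $W_j$ are independent complex Brownian motions with $\mathbb E|W_j(t)|^2=t$. Let $P_1$ be the law of $Y$, and let $P_0$ be its law without the signal. Let $D_t$ be the Kullback–Leibler divergence $\mathrm{KL}(P_1\|P_0)$ on $[0,t]$, and put

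$$\kappa(\rho,\sigma)=\lim_{t\to\infty}D_t/t.$$

Lemma A.1 shows that the limit exists, is continuous in $\rho$, and is approached at rate $O(t^{-1}\log t)$. For the time series, set

$$I(\theta)=\int_0^1\kappa(\rho^\theta(v),\sigma)\,dv,\qquad \rho^\theta_j(v)=\frac{|a_j(v)|^2}{S(v,j\theta(v))}.$$

## 3. The detection boundary

The first theorem gives the level and the power of the proposed test.

**Theorem 3.1.** *Suppose Assumption 2.2 holds.*

1. *For every $\alpha\in(0,1)$, we have $\limsup_N\mathbb P_0(\Lambda_N>1/\alpha)\le\alpha$.*
2. *Under Assumption 2.1, for every $\epsilon>0$,*
$$\inf_{\theta\in\Theta}\mathbb P_\theta\big(\Lambda_N\ge N^{I(\theta)-q-\epsilon}\big)\to1.$$

*In particular, both error probabilities of the test $\{\Lambda_N>\log N\}$ tend to zero, uniformly on any set of curves on which $\inf I>q$.*

The constant $q$ cannot be lowered, even when everything except the frequency curve and the realized phase is known.

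**Theorem 3.2.** *Suppose Assumptions 2.1 and 2.2 hold and $X$ is Gaussian. Let $\Theta_0\subset\Theta$ have positive Lebesgue measure and satisfy $\sup_{\Theta_0}I<q$. Then*

$$\Big\|\frac1{|\Theta_0|}\int_{\Theta_0}\mathbb P_\theta\,d\theta-\mathbb P_0\Big\|_{TV}\to0.$$

*Hence, for every test, the type I error plus the largest type II error over $\Theta_0$ is at least $1-o(1)$.*

When $\sigma=0$, we have $\kappa=\sum_j\rho_j$. For a stable oscillation with harmonic amplitudes $A_j$ in stationary noise, the boundary is therefore $\sum_jNA_j^2/(4S(j\theta))=\log N$. In this case the evidence does add over harmonics.

*Remark 3.3.* The parameters $L$ and $\sigma$ are fixed as $N\to\infty$. We do not treat faster jitter or the critical case $I=q$. The limit $L\to\infty$ in Section 4.2 is taken after $N\to\infty$.

## 4. Evaluation of the information rate

### 4.1. General wave shapes

Let $Q(\mu)$ denote the left side of (1). For $\rho\ne0$ it decreases continuously from $\infty$ to $0$, so (1) has a unique root $\mu_*>0$.

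**Theorem 4.1.** *There are absolute constants $c,C>0$ such that*

$$c\,\mu_*\le\kappa(\rho,\sigma)\le C\,\mu_*$$

*for every $L$, every $\rho\neq0$ and every $\sigma\ge0$.*

No regularity of the sequence $\rho_j$ is required. If only harmonic $j$ is observed, the theorem shows that its rate $\kappa_j$ is comparable to $\rho_j^2/(\rho_j+\gamma j^2)$. The off-diagonal terms of (1) account for the phase coupling between harmonics.

### 4.2. Pulse trains

Consider a pulse of any integrable profile with nonzero area. As its width shrinks at fixed area, its Fourier coefficients stay bounded and all tend to the same value. The next theorem covers this limit.

**Theorem 4.2.** *Let $\sigma>0$. Suppose that $\rho^{(L)}\in[0,\infty)^L$ satisfies $\sup_{j,L}\rho_j^{(L)}<\infty$ and $\rho^{(L)}_j\to\bar\rho>0$ for every $j$. Then $\kappa(\rho^{(L)},\sigma)\to\kappa_\infty(\bar\rho,\sigma)$, where $\kappa_\infty$ is given by (2).*

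The rate is asymptotic to $\bar\rho^2/(24\sigma^2)$ when $\bar\rho\ll\sigma^2$, and to $\bar\rho^2/(12\sigma^2)$ when $\bar\rho\gg\sigma^2$. It is finite although the total signal-to-noise ratio diverges.

By Section 3, sufficiently narrow pulse trains with constant ratios are detectable if $\kappa_\infty>q$, and undetectable in Gaussian noise if $\kappa_\infty<q$. As $\sigma\to0$, the critical ratio per harmonic is

$$\bar\rho=(1+o(1))\,\sigma\sqrt{12q}. \tag{5}$$

### 4.3. The loss from scoring harmonics separately

Call a test in the limit experiment on $[0,t]$ *separable* if it rejects when $\Gamma(g_1(Y_1),\dots,g_L(Y_L))>0$. Here the $g_j$ are arbitrary real statistics, $\Gamma$ is nondecreasing in each argument, and all of them may depend on $t$. Sums and maxima of periodograms, band powers and F-statistics have this form.

**Proposition 4.3.** *If separable tests have power bounded away from zero as $t\to\infty$, their false alarm probability is at least $\exp(-t\sum_j\kappa_j-o(t))$. The likelihood ratio test achieves false alarm probability at most $\exp(-t\kappa+o(t))$ with power tending to one.*

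When $\rho_j=\bar\rho$ for $j\le L$, Theorem 4.1 gives $\sum_j\kappa_j\le C\bar\rho^{3/2}/\sigma$, uniformly in $L$. At the boundary (5), the optimal exponent is $q$, while the exponent of every separable test is $O(\sqrt\sigma)$.

## Appendix A. The phase filter and its properties

Let $P_\nu$ be the law of (4) when $\Phi(0)$ has law $\nu$ on $\mathbb R/\mathbb Z$, and write $|\rho|=\sum_j\rho_j$. The likelihood ratio with respect to $P_0$ is

$$\mathcal L_t(\nu)=\mathbf E\exp\big(H_t(x)-t|\rho|\big),\qquad H_t(x)=2\sum_j\sqrt{\rho_j}\,\mathrm{Re}\int_0^te(-jx_s)\,dY_j(s),$$

where $\mathbf E$ averages over an independent copy $x$ of $\Phi$. Put $D_t(\nu)=E_\nu\log\mathcal L_t(\nu)$ and $\mathcal L_t^*=\sup_y\mathcal L_t(\delta_y)$. We omit $\nu$ when it is uniform.

Let $\nu_t$ be the conditional law of $\Phi(t)$ given the observations up to time $t$, and put $p_j(t)=\int e(jy)\,\nu_t(dy)$. We use the innovation and filtering equations [LS01, Chapters 7–8]. Under $P_\nu$, the processes $\hat W_k=Y_k-\sqrt{\rho_k}\int p_k\,ds$ are independent standard complex Brownian motions, and

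$$\log\mathcal L_t(\nu)=\sum_k\Big(2\sqrt{\rho_k}\,\mathrm{Re}\int_0^t\bar p_k\,d\hat W_k+\rho_k\int_0^t|p_k|^2ds\Big), \tag{6}$$

$$dp_j=-\tfrac12\gamma j^2p_j\,dt+\sum_k\sqrt{\rho_k}\Big[(p_{j-k}-p_jp_{-k})\,d\hat W_k+(p_{j+k}-p_jp_k)\,d\overline{\hat W_k}\Big]. \tag{7}$$

The Markov property gives

$$D_{s+t}(\nu)=D_s(\nu)+E_\nu D_t(\nu_s). \tag{8}$$

**Lemma A.1.** *For every $\nu$ and $t$,*

$$D_t\le D_t(\nu)\le\min\{D_t(\delta_0),\ D_t+\mathrm{KL}(\nu\|\mathrm{unif})\}. \tag{9}$$

*The limit $\kappa$ exists, and $D_t\le t\kappa\le D_t(\delta_0)$. Moreover,*

$$D_t(\delta_0)-D_t\le E_1\log\frac{\mathcal L_t^*}{\mathcal L_t}\le\log\Big(1+2\pi\big(2t\textstyle\sum_jj^2\rho_j\big)^{1/2}\Big). \tag{10}$$

*The rate $\kappa$ is continuous in $\rho$, and $\kappa(\rho,0)=|\rho|$.*

*Proof.* The rotation $Y_j\mapsto e(jy)Y_j$ preserves $P_0$, $\mathcal L_t$ and $\mathcal L_t^*$, and it shifts the initial phase by $y$. Hence the law of $(\mathcal L_t,\mathcal L_t^*)$ under $P_\nu$ does not depend on $\nu$. It follows that $D_t(\nu)=D_t+\mathrm{KL}(P_\nu\|P_1)$. Data processing and convexity now give (9).

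By (8) and (9), $D_t$ is superadditive and $D_{nt}\le nD_t(\delta_0)$. This proves the existence of $\kappa$ and its two bounds.

The first inequality in (10) follows from $\mathcal L_t(\delta_0)\le\mathcal L_t^*$. For the second, apply Jensen's inequality and

$$E_1\frac{\mathcal L_t^*}{\mathcal L_t}=E_0\mathcal L_t^*\le1+\int_0^1E_0|\partial_y\mathcal L_t(\delta_y)|\,dy.$$

For a fixed path, $H_t(x+y)$ and $\partial_yH_t(x+y)$ are uncorrelated jointly Gaussian variables under $P_0$. The integrand is therefore at most the standard deviation of the latter, which is $2\pi(2t\sum j^2\rho_j)^{1/2}$.

The variable $\mathcal L_t$ is continuous in $\rho$ in $L^2(P_0)$, so $D_t$ is continuous. By (10), $D_t/t\to\kappa$ locally uniformly in $\rho$. Finally, $D_t(\delta_0)=t|\rho|$ when $\sigma=0$. □

**Lemma A.2.** *Divide $[0,T]$ into $M$ intervals of length $\tau$, where $M,\tau\to\infty$. In (4), let $\rho$ equal $\rho^{(i)}$ on the $i$th interval. Then, under $P_1$ and uniformly over bounded choices of the $\rho^{(i)}$,*

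$$\log\mathcal L_T=\tau\sum_{i=1}^M\kappa(\rho^{(i)},\sigma)+o_P(T).$$

*Proof.* Let $\ell_i$ and $\ell_i^*$ be $\mathcal L_\tau$ and $\mathcal L_\tau^*$ computed from the $i$th interval. The Markov property gives $\mathcal L_T\le\prod\ell_i^*$. Also $E_1[\prod\ell_i/\mathcal L_T]=E_0\prod\ell_i=1$. Markov's inequality and (10) therefore give

$$\log\mathcal L_T=\sum_i\log\ell_i+O_P(M\log\tau).$$

The law of $\ell_i$ does not depend on the phase at the start of its interval, so the $\ell_i$ are independent. By Lemma A.1, $E_1\log\ell_i=\tau\kappa(\rho^{(i)},\sigma)+O(\log\tau)$. By (6), $\mathrm{Var}(\log\ell_i)=O(\tau^2)$. Chebyshev's inequality finishes the proof. □

## Appendix B. Technical lemmas

Assumption 2.2 is in force throughout this appendix. Write $\mathcal P_i=\mathbb E[\,\cdot\,|\mathcal F_i]-\mathbb E[\,\cdot\,|\mathcal F_{i-1}]$. The $L^p$ norm of $\mathcal P_i\xi$ is at most that of the change in $\xi$ caused by resampling $\varepsilon_i$ [Wu05].

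**Lemma B.1.** *We have $|\Sigma_{n,n+k}|\le C\chi^{|k|}$ and $|\Sigma_{n,n+k}-r(n/N,k)|\le C|k|/N$. The function $S$ is $1/2$-Hölder. For large $N$, the eigenvalues of $\Sigma$ lie in $[c,C]$.*

*Proof.* Orthogonality of the projections gives the geometric decay, for $r$ as well as for $\Sigma$. The Cauchy–Schwarz inequality gives the second bound, and also

$$|r(v,k)-r(v',k)|\le C\min(|v-v'|,\chi^{|k|}). \tag{11}$$

The Hölder property and the upper eigenvalue bound follow.

For the lower bound, let $d=\lfloor\sqrt N\rfloor$. The matrix with entries $\Sigma_{nk}(1-|n-k|/d)_+$ is within $O(1/d)$ of $\Sigma$ in norm. It is the average of the $d$ block-diagonal matrices obtained by cutting the index set at one residue class modulo $d$. Each block is within $o(1)$ of a Toeplitz matrix with symbol $S(v,\cdot)$, and $S$ is bounded below. □

**Lemma B.2.** *Under the null and under Assumption 2.1, $\sup_{v,f}|\hat S(v,f)-S(v,f)|=O_P(N^{-1/8})$.*

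*Proof.* The signal changes $\hat S^{1/2}$ by at most $\sqrt\ell\,\|F\|_\infty=\tilde O(N^{-7/16})$, so we may take $F=0$. By Lemma B.1 and (11), the bias is $O(1/\ell+N^{-1/8})$.

In each window, $\hat S$ is a trigonometric polynomial with fewer than $2\ell$ coefficients. Each has the form $(K\ell)^{-1}\sum_{n\in A}X_nX_{n+k}$, with $k\ge0$ and $|A|\le K\ell$. We have

$$\|\mathcal P_{n+k-i}(X_nX_{n+k})\|_{L^2}\le C(\chi^i+\chi^{i-k}1_{i\ge k}).$$

Sum over $n$ by orthogonality and then over $i$. This shows that each coefficient has standard deviation $O(N^{-3/8})$. Taking the maximum over windows costs a factor $N^{1/8}$ in $L^2$, and summing the coefficients costs another factor $N^{1/8}$. □

**Lemma B.3.** *Let $m=\lceil T^2\rceil$. There is a centered $m$-dependent vector $\bar X$, with bounded fourth moments and covariance $\bar\Sigma$, such that $\|X-\bar X\|=O_P(N^{-1/2})$ and $\|\bar\Sigma-\Sigma\|=\tilde O(N^{-1/3})$. Uniformly over $\|u\|_\infty=\tilde O(N^{-1/2})$,*

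$$\log\mathbb Ee^{\langle u,\bar X\rangle}\le\tfrac12\langle u,\Sigma u\rangle+o(1). \tag{12}$$

*Proof.* The variable $\tilde X_n=\mathbb E[X_n|\varepsilon_{n-m},\dots,\varepsilon_n]$ is within $C\chi^m$ of $X_n$ in $L^4$. Let $\bar X_n$ be the centered version of $\tilde X_n1\{|\tilde X_n|\le N^{1/3}\}$. No truncation occurs with probability $1-O(N^{-1/3})$, the centering constants are $O(1/N)$, and $\|X_n-\bar X_n\|_{L^2}=O(N^{-1/3})$. These facts give the first assertions.

Split the indices into blocks of length $\lfloor N^{1/12}\rfloor$ separated by gaps of length $m$, and write $\langle u,\bar X\rangle=\xi_1+\xi_2$ accordingly. Each $\xi_i$ is a sum of independent centered terms bounded by $\tilde O(N^{-1/12})$. Also

$$\mathrm{Var}\,\xi_2=\tilde O(N^{-1/12}),\qquad \mathrm{Var}\,\xi_1=\langle u,\Sigma u\rangle+\tilde O(N^{-1/24}).$$

A centered variable with $|\xi|\le\epsilon$ satisfies $\log\mathbb Ee^\xi\le e^\epsilon\,\mathbb E\xi^2/2$. Apply this to each term, after using Hölder's inequality with exponents $1+\eta$ and $(1+\eta)/\eta$, where $\eta=N^{-1/24}$. The result is (12), with error $\tilde O(N^{-1/24})$. □

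The next lemma uses the Stein–Slepian interpolation for locally dependent variables, as in [Röl13].

**Lemma B.4.** *Let $\nu$ be a probability measure on an index set, let $s(\omega)$ be bounded, and suppose $\sup_\omega\|u(\omega)\|_\infty=\tilde O(N^{-1/2})$. Let $G$ be a measurable Gaussian field whose mean and covariance are uniformly within $o(T)$ of $s(\omega)$ and $\langle u(\omega),\Sigma u(\omega')\rangle$. Then, for bounded $\varphi$ with three bounded derivatives,*

$$\mathbb E\varphi\Big(\frac1T\log\int e^{\langle u,X\rangle+s}d\nu\Big)-\mathbb E\varphi\Big(\frac1T\log\int e^{G}d\nu\Big)\to0.$$

*Proof.* Write the first term as $\mathbb E\Psi(X)$. By Lemma B.3, we may replace $X$ by $\bar X$. All third partial derivatives of $\Psi$ are $\tilde O(N^{-3/2})$.

Take an independent $\xi\sim N(0,\bar\Sigma)$ and put $X^t=\sqrt t\,\bar X+\sqrt{1-t}\,\xi$. Then $\frac d{dt}\mathbb E\Psi(X^t)=\sum_n\mathbb E[\dot X_n^t\,\partial_n\Psi(X^t)]$. Fix $n$. Obtain $X'$ and $X''$ from $X^t$ by setting to zero the coordinates within distance $m$ and $2m$ of $n$, respectively. Taylor's formula gives

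$$\partial_n\Psi(X^t)=\partial_n\Psi(X')+\sum_{|k-n|\le m}X_k^t\,\partial_{nk}\Psi(X'')+\tilde O(N^{-3/2})\Big(\sum_{|k-n|\le2m}|X^t_k|\Big)^2.$$

The first two terms contribute nothing, by independence and because $\mathbb E\dot X_n^t=\mathbb E\dot X_n^tX_k^t=0$. Summing over $n$ and integrating in $t$ gives $\mathbb E\Psi(\bar X)-\mathbb E\Psi(\xi)=\tilde O(N^{-1/2})$.

It remains to compare two Gaussian fields. Suppose first that $\nu$ has finite support. The absolute first and second partial derivatives of $g\mapsto\varphi(T^{-1}\log\sum\nu_ie^{g_i})$ sum to $O(1/T)$, whatever the size of the support. Gaussian interpolation therefore bounds the difference by $O(1/T)\cdot o(T)$. The general case follows by approximating $\nu$ with its empirical measures. □

Call a family of templates *regular* if $\sup|b_j|$, the $1/3$-Hölder constant of $b_j$ on each cell, and the $1/3$-Hölder constant of $x$ are all uniformly $\tilde O(1)$. Write $(S_\theta b)_j(v)=S(v,j\theta(v))\,b_j(v)$. Both $S_\theta$ and $S_\theta^{-1}$ preserve regularity.

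**Lemma B.5.** *The following hold uniformly over regular templates.*

1. $\|\Sigma u(\theta,b,x)-u(\theta,S_\theta b,x)\|=\tilde O(N^{-1/3})$.
2. $\displaystyle\langle u(\theta,b,x),u(\theta,b',x')\rangle=2\,\mathrm{Re}\sum_j\int_0^T(b_j\overline{b'_j})(t/T)\,e\big(j(x_t-x'_t)\big)\,dt+o(1)$.
3. *Fix $\eta\in(0,1)$. If $\|j\theta-k\theta'\|_\infty\ge N^{-1+\eta}$ for all $1\le j,k\le L$, then $\langle u(\theta,b,x),u(\theta',b',x')\rangle=o(1)$.*

*Proof.* In $(\Sigma u)_n=\sum_k\Sigma_{n,n+k}u_{n+k}$, the terms with $|k|>T^2$ are negligible. Suppose that $n$ is farther than $T^2$ samples from every cell boundary. Then the $j$th complex summand of $u_{n+k}$ equals that of $u_n$ multiplied by $e(jk\theta(n/N))$, up to an error $\tilde O(N^{-5/6})$. By Lemma B.1, summing over $k$ produces the factor $S(n/N,j\theta(n/N))$. The other $\tilde O(1)$ coordinates are each $\tilde O(N^{-1/2})$. This proves part 1.

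The inner products in parts 2 and 3 are finite sums of terms $(T/N)\sum_n\beta_ne(\psi_p(n))$. Here $p=j\theta\pm k\theta'$, so $\|p\|_\infty\le2Lf_b<1$. On each cell, $\beta_n$ is a function of $n/N$ whose size and $1/3$-Hölder constant are $\tilde O(1)$. The terms with $p=0$ are Riemann sums for the integrals in part 2. For large $N$, all other terms satisfy $\|p\|_\infty\ge N^{-1+\eta}$, and we show that they are $o(1)$.

By the Remez inequality, the set where $|p|<N^{-1+\eta/2}$ consists of at most $q$ intervals of total length $O(N^{-\eta/(2q)})$. Discard these intervals. Divide the remaining indices into $\tilde O(N^{\eta/4})$ runs of length at most $N^{1-\eta/4}$, so that each run lies in one cell and $p$ is monotone on it.

On each run, $\beta_n$ is constant up to $\tilde O(N^{-\eta/12})$. The Kusmin–Landau inequality bounds $|\sum e(\psi_p(n))|$ over a run by $CN^{1-\eta/2}$. The total is $\tilde O(N^{-\eta/(2q)}+N^{-\eta/12}+N^{-\eta/4})$. □

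## Appendix C. Proofs in Section 3

Let $\mathcal G$ be the event that the $1/3$-Hölder constant of $B$ on $[0,T]$ is at most $T^3$. By Brownian scaling and Fernique's theorem, $\mathbb P(\mathcal G^c)\le e^{-T^5}$ for large $T$. On $\mathcal G$, the templates drawn from $\Pi$ are regular. Put $u_\theta(x)=u(\theta,S_\theta^{-1}a,x)$.

**Proposition C.1.** *Let $x=x_0+\sigma B$ be an independent copy of $\Phi$, and let $y$ be a further independent random parameter. Suppose that $u=u(y,x_0,B)$ satisfies, uniformly on $\mathcal G$,*

$$\|u\|_\infty=\tilde O(N^{-1/2}),\qquad\|u-u_\theta(x)\|=o(\sqrt T).$$

*Let $\mathbf E$ average over $(y,x_0,B)$. Then, under $\mathbb P_\theta$ and uniformly in $\theta$,*

$$\frac1T\log\mathbf E\Big[1_{\mathcal G}\exp\big(\langle u,Z\rangle-\tfrac12\langle u,\Sigma u\rangle\big)\Big]=I(\theta)+o_P(1).$$

*Proof.* Condition on the true phase $\Phi$, whose Brownian motion may be assumed to satisfy $\mathcal G$. Let $\tilde\rho$ be obtained by freezing $\rho^\theta$ on each cell, and set

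$$\mathcal C(x,x')=2\sum_j\int_0^T\tilde\rho_j(t/T)\cos\big(2\pi j(x_t-x_t')\big)\,dt.$$

Lemmas B.1 and B.5 give, uniformly,

$$\langle u,F\rangle=\mathcal C(x,\Phi)+o(T),\qquad\langle u,\Sigma u'\rangle=\mathcal C(x,x')+o(T).$$

Now consider the limit experiment with ratios $\tilde\rho$. Given $\Phi$, the exponent in $\mathcal L_T$ is a Gaussian field with mean $\mathcal C(x,\Phi)-\mathcal C(x,x)/2$ and covariance $\mathcal C$. By Lemma B.4, it suffices to prove the assertion for $\mathcal L_T^{\mathcal G}$, the part of $\mathcal L_T$ contributed by $\mathcal G$.

We have $E_1[1-\mathcal L_T^{\mathcal G}/\mathcal L_T]=\mathbb P(\mathcal G^c)\to0$. Lemma A.2 and the continuity of $\kappa$ give $T^{-1}\log\mathcal L_T=I(\theta)+o_P(1)$. □

*Proof of Theorem 3.1.* Let $V(\omega)\geq 0$ be the penalty in (3) with $S$ in place of $\hat S$. By Lemma B.2, the two penalties differ by $o_P(1)$, uniformly on the support of $\Pi$. By Lemma B.5, $V=\frac12\langle u,\Sigma u\rangle+o(1)$ on $\mathcal G$.

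Under the null, Lemma B.3 gives $\Lambda_N=(1+o_P(1))\bar\Lambda$, where $\bar\Lambda=\int e^{\langle u,\bar X\rangle-V}d\Pi$. Every template in the support of $\Pi$ satisfies $\|u\|^2\le CT^3$. Hence (12) yields

$$\mathbb E\bar\Lambda\le1+o(1)+e^{CT^3-T^5}.$$

Markov's inequality proves part 1.

For part 2, restrict the integral (3) to $\mathcal G$ and to the parameters $(\theta',b,\sigma')$ such that:

- $\|\theta'-\theta\|_\infty\le1/(NT)$;
- $|\sigma'-\sigma|\le T^{-4}$;
- on each cell, $b_j$ is within $1/T$ of the value of $(S_\theta^{-1}a)_j$ at the left endpoint.

Since $\Theta$ is convex, these parameters have prior probability at least

$$c\,(NT)^{-q}\,T^{-5}\,T^{-4LM}=N^{-q-o(1)}.$$

On $\mathcal G$ we have $\sup|B|\le T^{10/3}$. The coefficients and phases of the retained templates thus differ uniformly by $o(1)$ from those of $u_\theta(x_0+\sigma B)$, and the vectors differ by $o(\sqrt T)$. Proposition C.1 gives $\log\Lambda_N\ge(I(\theta)-q-o_P(1))T$. □

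*Proof of Theorem 3.2.* We use a truncated second moment, as in [IS03]. Define

$$\Lambda_\theta=\mathbf E\Big[1_{\mathcal G}\exp\big(\langle u_\theta(x),Z\rangle-\tfrac12\langle u_\theta(x),\Sigma u_\theta(x)\rangle\big)\Big].$$

The exponential is the density of $N(\Sigma u_\theta(x),\Sigma)$ with respect to $\mathbb P_0$. By Lemmas B.1 and B.5, this law is within $o(1)$ of $N(u(\theta,a,x),\Sigma)$ in total variation, uniformly on $\mathcal G$. Thus

$$\sup_\theta\|\mathbb P_\theta-\Lambda_\theta\mathbb P_0\|_{TV}\to0. \tag{13}$$

Choose $\eta\in(0,1/2)$ with $\sup_{\Theta_0}I<q-2q\eta$, and put $\Lambda'_\theta=\Lambda_\theta1\{\Lambda_\theta\le N^{q-2q\eta}\}$. Proposition C.1 and (13) give $\mathbb E_0\Lambda'_\theta\to1$ uniformly on $\Theta_0$. Since $\mathbb E_0\Lambda_\theta\le1$, it suffices to show that the average of $\Lambda'_\theta$ over $\Theta_0$ has second moment at most $1+o(1)$.

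Call $(\theta,\theta')$ *resonant* if $\|j\theta-k\theta'\|_\infty<N^{-1+\eta}$ for some $1\le j,k\le L$. Resonant pairs have measure $O(N^{-q+q\eta})$, and they satisfy $\mathbb E_0\Lambda'_\theta\Lambda'_{\theta'}\le N^{q-2q\eta}$. Their contribution is $O(N^{-q\eta})$. For every other pair, Lemma B.5 gives

$$\mathbb E_0\Lambda_\theta\Lambda_{\theta'}=\mathbf E\big[1_{\mathcal G}1_{\mathcal G'}\exp\langle u_\theta(x),\Sigma u_{\theta'}(x')\rangle\big]\le1+o(1).\qquad\square$$

## Appendix D. Proofs in Section 4

### D.1. General wave shapes

If $\sigma=0$, then $\mu_*=|\rho|=\kappa$. We therefore assume $\sigma>0$. All constants in this subsection are absolute.

Given $\mu>0$, put $\Delta=\sqrt{\mu/\gamma}$, $A_i=[i\Delta,(i+1)\Delta)$ and $\langle i\rangle=\sqrt{1+i^2}$. For $n\in A_i$,

$$\mu\langle i\rangle^2/3\le\mu+\gamma n^2\le3\mu\langle i\rangle^2. \tag{14}$$

Define $R_i=\sum_{j\in A_i}\rho_j$ and $\tilde Q(\mu)=\mu^{-2}\sum_{i\ge0}R_i^2/\langle i\rangle^2$.

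**Lemma D.1.** *We have $\tilde Q/6\le Q\le C\tilde Q$. For every integer $\ell\ge1$, we have $\tilde Q(\ell^2\mu)\le3\tilde Q(\mu)/\ell$.*

*Proof.* Keeping only the pairs $j,k$ in the same block gives the first inequality. For the second, put $z_i=R_i/\langle i\rangle$ and use $\langle i'\rangle\le\langle i\rangle+\langle i-i'\rangle$ to obtain

$$Q\le\frac C{\mu^2}\sum_{i,i'}z_iz_{i'}\Big(\frac1{\langle i-i'\rangle^2}+\frac1{\langle i\rangle\langle i-i'\rangle}\Big).$$

The first kernel is a summable convolution and the second is Hilbert–Schmidt. Both are bounded on $\ell^2$.

Finally, block $i$ at scale $\ell^2\mu$ is a union of $\ell$ blocks $i'$ at scale $\mu$, each with $\langle i'\rangle^2\le3\ell^2\langle i\rangle^2$. The Cauchy–Schwarz inequality gives the last assertion. □

*Proof of the upper bound in Theorem 4.1.* Put $\mathcal R(y)=2\sum_j\rho_j\cos(2\pi jy)$. Jensen's inequality and the Feynman–Kac formula give

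$$D_t\le\log E_0\mathcal L_t^2=\log\big\langle1,e^{t(\sigma^2\partial^2+\mathcal R)}1\big\rangle.$$

So $\kappa$ is at most the top eigenvalue of $\sigma^2\partial^2+\mathcal R$ on the circle.

Let $f$ have Fourier coefficients $f_n$. Put $\phi_i=(\sum_{n\in A_i}|f_n|^2)^{1/2}$ and $\Gamma_i=\sum_k\phi_k\phi_{k+i}$. For $j\in A_i$, we have $|\sum_nf_{n+j}\bar f_n|\le\Gamma_i+\Gamma_{i+1}$. Young's inequality gives

$$\|\langle\cdot\rangle\Gamma\|_{\ell^2}\le2\|\phi\|_{\ell^1}\|\langle\cdot\rangle\phi\|_{\ell^2}\le C\|\langle\cdot\rangle\phi\|_{\ell^2}^2.$$

By the Cauchy–Schwarz inequality and (14),

$$\langle f,\mathcal Rf\rangle\le2\sum_iR_i(\Gamma_i+\Gamma_{i+1})\le C\,\tilde Q(\mu)^{1/2}\sum_n(\mu+\gamma n^2)|f_n|^2.$$

By Lemma D.1, the prefactor is at most one when $\mu=\ell^2\mu_*$ and $\ell$ is a large absolute constant. The top eigenvalue is then at most $\mu$. □

*Proof of the lower bound in Theorem 4.1.* Take $\mu=\mu_*$, an integer $\ell$, and $\tau=\ell^2/\mu$. We show that a rough initial value of the phase yields information of order $\ell$ by time $\tau$, while supplying such values costs only $O(\log\ell)$ per interval.

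*Step 1: the gain.* Let $\nu$ be the law $N(0,\sigma^2/\mu)$ modulo one. Put $m_j(t)=E_\nu|p_j(t)|^2$ and $d(t)=\sum_k\rho_km_k(t)$. By (6), $D_\tau(\nu)=\int_0^\tau d(t)\,dt$.

Apply Itô's formula to (7) and drop the terms coming from the conjugate innovations. Since $|p_{j-k}-p_jp_{-k}|^2\ge\frac12|p_{j-k}|^2-|p_k|^2$, we get

$$m_j'\ge-\gamma j^2m_j+\tfrac12\sum_k\rho_km_{j-k}-d. \tag{15}$$

Let $g_j=\rho_j/(\mu+\gamma j^2)$ and $G=\sum_jg_j$. Then $\sum_jg_j\gamma j^2m_j\le d$. Multiply (15) by $g_j$, sum over $j$, and integrate. As $0\le m_j\le1$, this gives

$$G+(1+G)D_\tau(\nu)\ge\frac12\sum_{j,k}g_j\rho_k\int_0^\tau m_{j-k}\,dt. \tag{16}$$

Because $k-j\le k$, we have $G^2\le2\sum_{j\le k}g_jg_k\le2Q(\mu)=2$. Jensen's inequality gives $m_n(t)\ge\exp(-\gamma n^2(t+1/\mu))$, which is at least $e^{-2}$ when $|n|\le\Delta/\ell$ and $t\le\tau$.

Split each $A_i$ into $\ell$ equal parts, and keep in (16) only the pairs lying in the same part. By (14) and the Cauchy–Schwarz inequality, the right side is at least $e^{-2}\ell\,\tilde Q(\mu)/6$. Lemma D.1 now gives

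$$D_\tau(\nu)\ge c\ell-1. \tag{17}$$

*Step 2: the cost.* Work under $P_1$, with $\Phi$ real-valued. For $0\le i<n$, let $\zeta_i=\Phi(i\tau)+\xi_i$, where the $\xi_i$ are independent $N(0,\sigma^2/\mu)$ variables.

On $[i\tau,(i+1)\tau]$, form the likelihood ratio whose initial law is $\nu$ shifted by $\zeta_i$. By rotation invariance, its expected logarithm is $D_\tau(\nu)$. For fixed $\zeta$, the product of these ratios has $P_0$-mean one. Gibbs' inequality therefore gives

$$nD_\tau(\nu)\le E\,\mathrm{KL}(P_{Y|\zeta}\|P_0)=D_{n\tau}+\mathrm{MI}(\zeta;Y)\le D_{n\tau}+\mathrm{MI}(\zeta;\Phi),$$

where $\mathrm{MI}$ denotes mutual information.

The increments $\zeta_i-\zeta_{i-1}$ have variance $(\ell^2+2)\sigma^2/\mu$. Subadditivity of differential entropy gives $\mathrm{MI}(\zeta;\Phi)\le\frac n2\log(\ell^2+2)$ plus a term independent of $n$. Letting $n\to\infty$ and using (17),

$$\tau\kappa\ge c\ell-1-\tfrac12\log(\ell^2+2).$$

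For a large absolute $\ell$, the right side is at least one. Hence $\kappa\ge\mu_*/\ell^2$. □

### D.2. Pulse trains

*Proof of Theorem 4.2.* Rescaling time gives $\kappa(\rho,\sigma)=\sigma^2\kappa(\rho/\sigma^2,1)$. We may therefore take $\sigma=1$ and $\bar\rho=\lambda$. We compare the filter with a solvable model on $n$ sites.

*Step 1: the two models have the same limit.* Work under $P_0$. Put $Y_{-j}=\overline{Y_j}$, and add an independent real standard Brownian motion $Y_0$. For symmetric, finitely supported weights $w_j\ge0$ and a random path $x$, set

$$V_t=\mathbf E\exp\Big(\sum_{j\in\mathbb Z}\sqrt{w_j}\int_0^te(-jx_s)\,dY_j(s)-\frac t2\sum_{j\in\mathbb Z}w_j\Big).$$

We make two choices.

(I) Take $w_{\pm j}=\rho_j^{(L)}$ and $w_0=\lambda$, and let $x$ be Brownian with initial law $\nu$. Then $E_0V_t\log V_t=D_t(\nu)+\lambda t/2$.

(II) For odd $n$, take $w_j=\lambda1\{|j|<n/2\}$ and $x_s=\zeta_s/n-ns$, where $\zeta$ is a Poisson process of rate $n^2$.

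In both cases the start is either zero or uniform. In (II), uniform means that $\zeta_0$ is uniform modulo $n$.

The Wiener chaos kernel of $V_t$ at $0=t_0<t_1<\dots<t_k<t$ is

$$\prod_{l=1}^k\sqrt{w_{j_l}}\cdot\mathbf E\prod_{l=1}^ke(-j_lx_{t_l}).$$

In both models it converges pointwise to the kernel with $w_j\equiv\lambda$ and Brownian $x$. Put $s_l=j_l+\dots+j_k$. In (I), the squared modulus of the kernel is at most

$$C^k\prod_l\exp\big(-16s_l^2(t_l-t_{l-1})\big). \tag{18}$$

Summing over $s$ and integrating over the simplex gives at most $C_t^k/\Gamma(1+k/2)$, which is summable in $k$.

In (II), the squared modulus is

$$\lambda^k\,|\mathbf Ee(s_1x_0)|^2\prod_l\exp\big(-2n^2(1-\cos(2\pi s_l/n))(t_l-t_{l-1})\big).$$

It depends only on $s$ modulo $n$, and $j\mapsto s$ is a bijection modulo $n$. With representatives $|s_l|<n/2$, it obeys (18). Dominated convergence shows that the norms of the kernels converge as well.

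Thus, for either start, $V_t$ converges in $L^2$ to the same limit in the two models. In particular, $E_0V_t\log V_t$ has the same limit.

*Step 2: the effect of the start is bounded.* In (II), the processes

$$\beta_i(t)=n^{-1/2}\sum_{|j|<n/2}\int_0^te\big(-j(i/n-ns)\big)\,dY_j(s),\qquad i\in\mathbb Z/n\mathbb Z,$$

are independent standard Brownian motions. The variable $V_t$ is the likelihood ratio for adding the drift $\sqrt{\lambda n}\,1\{\zeta_t\equiv i\}$ to $\beta_i$. We have $V=\sum_iz_i$, where

$$dz_i=n^2(z_{i-1}-z_i)\,dt+\sqrt{\lambda n}\,z_i\,d\beta_i.$$

This is the periodic O'Connell–Yor system, and its filter is $\nu_t(i)=z_i/V$. Its divergence satisfies

$$D_t^n(\nu)=\frac\lambda2\int_0^tE_\nu\Big[n\sum_i\nu_s(i)^2\Big]ds. \tag{19}$$

Relations (8) and (9) hold for $D^n$, with cyclic shifts in place of rotations. Since $\mathrm{KL}(\nu\|\mathrm{unif})\le n\sum\nu(i)^2$, they give, for $0\le s\le1$,

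$$D_t^n(\delta_0)\le D^n_{s+t}(\delta_0)\le D_1^n(\delta_0)+D_t^n+E_{\delta_0}\Big[n\sum_i\nu_s(i)^2\Big].$$

Average over $s$ and use (19) and Step 1. This yields, uniformly in $n$ and $t$,

$$D_t^n(\delta_0)-D_t^n\le(1+2/\lambda)D_1^n(\delta_0)\le C. \tag{20}$$

*Step 3: the stationary filter under the alternative.* Put $h_i=\log z_i$, $y_i=z_{i-1}/z_i$, $c_n=n^2+\lambda n/2$ and $U=(n/\lambda)\sum_iy_i$. Under $P_0$, the process $h$ has generator

$$\mathcal A=\frac{\lambda n}2\sum_i\partial_i^2+\sum_i(n^2y_i-c_n)\,\partial_i.$$

Its drift is $-\frac{\lambda n}2\nabla U+\mathbf v$, where $\mathbf v_i=\frac{n^2}2(y_i+y_{i+1})-c_n$. Both $\operatorname{div}\mathbf v$ and $\mathbf v\cdot\nabla U$ telescope to zero. The formal adjoint of $\mathcal A$ with respect to $e^{-U}dh$ is therefore

$$\mathcal A^*=\frac{\lambda n}2\sum_i\partial_i^2+\sum_i(c_n-n^2y_{i+1})\,\partial_i.$$

Let $V^-=\sum_ie^{-h_i}$. The key observation is that

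$$\mathcal AV=0,\qquad\mathcal A^*V^-=n^2\sum_i\big(e^{-h_{i+1}}-e^{-h_i}\big)=0.$$

The alternative has density $V_t/V_0$, so its generator is $f\mapsto V^{-1}\mathcal A(Vf)$. It follows that

$$V\,V^-\,e^{-U} \tag{21}$$

solves the stationary forward equation under the alternative.

This function and this generator are unchanged when a constant is added to all the $h_i$. On the quotient by constants, (21) is integrable, and the diffusion has smooth coefficients and does not explode. By Echeverría's theorem [EK86, Theorem 4.9.17], a probability density solving the stationary forward equation of such a diffusion is invariant. So (21), once normalized, is a stationary law of the filter.

Let $\kappa^{(n)}$ be the stationary mean of $\frac{\lambda n}2\sum_i\nu(i)^2$. Averaging (19) over the stationary law and using (9) gives

$$D_t^n\le t\kappa^{(n)}\le D_t^n(\delta_0).$$

Combine this with Lemma A.1, Step 1 and (20). For every $t$, all limit points of $\kappa^{(n)}$ and of $\kappa(\rho^{(L)},1)+\lambda/2$ lie in one interval of length at most $C/t$. The two sequences therefore converge to the same limit.

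*Step 4: evaluation.* Fix $h_0=h_n=0$, and let $\mathsf E$ denote expectation under the density proportional to $e^{-U}$. By cyclic symmetry, the $n$ terms of $V^-$ in (21) contribute equally. Hence

$$\kappa^{(n)}=\frac\lambda2\cdot\frac{\mathsf E\big[\sum_iz_i^2/V\big]}{\mathsf E[V/n]}. \tag{22}$$

Put $\alpha=n/\lambda$. Under $\mathsf E$, the increments of $h$ are i.i.d. variables with density proportional to $\exp(-\alpha(\eta+e^{-\eta}))$, conditioned to sum to zero. Before conditioning, their moment generating function is

$$\alpha^s\,\Gamma(\alpha-s)/\Gamma(\alpha)=1+\frac{s^2+s}{2\alpha}+O(\alpha^{-2}).$$

The unconditioned walk thus converges to a Brownian motion with variance $\lambda$ and constant drift. By Doob's inequality, each exponential moment of its maximum modulus stays bounded as $n\to\infty$.

The densities of its partial sums are log-concave, so they converge uniformly to the Gaussian densities. On the first or last two thirds of the steps, the conditioned law consequently has a bounded, convergent density with respect to the unconditioned law. It follows that the linear interpolation of $h$ converges weakly in $C[0,1]$ to $\sqrt\lambda$ times a Brownian bridge, with the same moment bounds. In particular,

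$$\mathsf E[V/n]\to J(\lambda),$$

and $\mathsf E[\sum z_i^2/V]$ and $\mathsf E[\sum z_{i-1}z_i/V]$ have a common limit $\Omega$.

To find $\Omega$, put $\hat z_i=z_1+\dots+z_i$ and $f_i=\hat z_i(V-\hat z_i)/V$, so that $f_0=f_n=0$. Integration by parts gives $\mathsf E\sum_i\partial_if_i=\mathsf E\sum_if_i\,\partial_iU$, with sums over $0<i<n$. Here $\partial_if_i=z_i(1-\hat z_i/V)^2$. Also,

$$\sum_if_i\,\partial_iU=\alpha\sum_{i=1}^ny_i(f_{i-1}-f_i)=\frac\alpha V\sum_{i=1}^nz_{i-1}(2\hat z_{i-1}+z_i-V).$$

Using $z_0=z_n=1$ and $2\sum_{i=1}^nz_i\hat z_i=V^2+\sum_{i=1}^nz_i^2$, we obtain the exact identity

$$\mathsf E\sum_{i=1}^nz_i\Big(1-\frac{\hat z_i}V\Big)^2=\frac n\lambda\,\mathsf E\Big[\frac{\sum_{i=1}^n(z_i^2+z_{i-1}z_i)}V-2\Big].$$

The sum on the left is $V$ times a Riemann sum for $\int_0^1(1-p)^2dp=1/3$. Divide by $n$ and pass to the limit. This gives $J(\lambda)/3=2(\Omega-1)/\lambda$, so $\Omega=1+\lambda J(\lambda)/6$. By (22),

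$$\lim_L\kappa(\rho^{(L)},1)+\frac\lambda2=\frac\lambda{2J(\lambda)}+\frac{\lambda^2}{12},$$

which is (2). □

### D.3. Separable tests

*Proof of Proposition 4.3.* Suppose that the power is at least $\delta>0$. Choose numbers $s_j$ with

$$P_1(g_j>s_j)\le\frac\delta{2L}\le P_1(g_j\ge s_j).$$

With probability at least $\delta/2$, the test rejects and $g_j\le s_j$ for all $j$. Thus $\Gamma(s_1,\dots,s_L)>0$, and the test rejects whenever $g_j\ge s_j$ for all $j$.

Apply Lemma A.2 to harmonic $j$ alone. A change of measure gives, for each $\epsilon>0$,

$$P_0(g_j\ge s_j)\ge e^{-t(\kappa_j+\epsilon)}\Big(\frac\delta{2L}-o(1)\Big).$$

The $Y_j$ are independent under $P_0$, so multiplying these bounds proves the first assertion.

For the second, reject when $\mathcal L_t>e^{t(\kappa-\epsilon_t)}$, where $\epsilon_t\to0$ sufficiently slowly. The power tends to one by Lemma A.2, and Markov's inequality bounds the false alarm probability by $e^{-t(\kappa-\epsilon_t)}$. □
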